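# Globally Optimal Staffing Levels from One Simulation and Small Memory: A Cube-Root Law for Constrained Service Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A service provider must choose staffing levels that minimize a long-run average cost under long-run SLA (Service-Level Agreement) constraints. Prasad et al. [2013] model this task as a constrained Markov process with $K$ possible configurations. Their algorithms use two simulations and little memory, and carry an asymptotic guarantee of stationarity. We give an algorithm that uses one simulation and stores the same order of numbers, and whose output is almost surely a *global* constrained optimum after finitely many periods. We assume that the problem is feasible and that its Poisson equations have solutions bounded by a constant $\tau$, which holds for every ergodic finite-state model. No convexity, Slater point or saddle point is required.

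Let $Q$ be the sum of the inverse optimality gaps and $\rho$ the exact penalty parameter. For known $\tau$ and a fixed number of constraints, the expected regret over $n$ periods is $O(\tau\rho^{1/3}Q\log^2 n)$. If the optimum is unique, it is also $O(\tau Q[\log n+\rho^{1/3}\log^2(2\tau Q)])$. We prove that no algorithm with $K^{1-\alpha}$ bits of memory, for fixed $\alpha\in(0,1)$, can lower the exponent $1/3$ on this class of Markov systems. With unrestricted memory, the dependence on $\rho$ disappears.

**Keywords:** Constrained simulation optimization, service systems, global convergence, regret, memory lower bounds

## 1 Introduction

Labour is the main expense of an IT service provider, and its contracts penalize late work. The provider must therefore decide how many workers of each skill to place in each shift. The effect of this decision can be learnt only by operating or simulating the system. Two difficulties arise.

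- The constraints are long-run averages, observed through one correlated stream of data. A cheap configuration may violate an SLA so slightly that a long run is needed to notice it.
- With $N$ shift-skill pairs, the number $K$ of configurations is exponential in $N$. Keeping statistics for each of them is expensive.

Prasad et al. [2013] proposed two smoothed functional algorithms, SASOC-SF-N and SASOC-SF-C, which store $O(N+m)$ numbers when there are $m$ constraints. Their main theorem states that, for a fixed multiplier, the iterates approach a neighbourhood of the stationary points of an extended Lagrangian. It gives no rate, and it does not imply that the limit is feasible or optimal (Section 5.1).

We strengthen this guarantee with a different algorithm, *Budgeted Threshold Search* (BTS), which also stores $O(N+m)$ numbers. We assume feasibility and a bound $\tau$ on the solutions of the Poisson equations. The *gap* of a configuration is the larger of its excess cost and its constraint violation. The *regret* $R_n$ is the sum of the gaps of the configurations used in the first $n$ periods. Let $Q$ be the sum of the inverse nonzero gaps, and let $\rho\ge1$ be the least weight that makes the violation an exact penalty. We prove the following.

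1. Almost surely, the output of BTS is a global constrained optimum from some time on. This does not require $\tau$ to be known (Theorem 8).
2. If $\tau$ is known, then $E R_n\le C\tau\rho^{1/3}Q\log^2(4(m+1)n)$ for an absolute constant $C$. If the optimum is also unique, then
$$E R_n\le C\tau Q\left[\log n+\rho^{1/3}\log^2\big(4(m+1)\tau Q\big)\right].\tag{1}$$
The algorithm is not given $\rho$, $Q$ or $n$ (Theorem 9).
3. Each term of (1) is needed in the worst case, the second up to its logarithmic factor. The term $\tau Q\log n$ is needed with any amount of memory (Theorem 11). The term $\tau Q\rho^{1/3}$ is needed by every algorithm with $s$ bits of memory, when $s+\log K$ is at most a small constant times $K/\rho^{4/3}$ (Theorem 10).

The main contribution is the pair of matching exponents $1/3$. The quantity $Q$ is at least the number of non-optimal configurations, so the bounds are exponential in $N$. Theorem 11 shows that a global guarantee cannot avoid this without further structure.

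## 2 Literature Survey

We review work on staffing and on stochastic optimization, and then list what is new here.

### 2.1 Service Systems

Cezik and L'Ecuyer [2008] staff multiskill call centres by combining simulation with cutting planes. Banerjee et al. [2011] developed the operational model used below. For that model, Prasad et al. [2013] and Prashanth et al. [2015] gave primal-dual schemes based on smoothed functionals and on simultaneous perturbations, respectively. Both analyses are asymptotic and local.

### 2.2 Stochastic Optimization

Kartikey and Bhatnagar [2026] give finite-time bounds for smoothed functional methods with a continuous parameter. On integer lattices, COMPASS [Hong and Nelson, 2006] converges to local optima. Park and Kim [2015] handle binding stochastic constraints through a penalty that depends on each solution's history. Nagaraj and Pasupathy [2015] obtain consistency by restarts and constraint relaxation. These results concern the final answer rather than the loss accumulated during the search.

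That loss is studied in the bandit literature. Our notion of regret is that of Chen et al. [2022]. They obtain a leading term of order $Q\log n$ for independent observations, using a table with an entry for every arm. Azar et al. [2013] select among finitely many policies along one Markov trajectory. Hira et al. [2026] treat Markovian bandits with hidden states, with a logarithmic bound that is quadratic in a bound on the bias span. Neither of these two papers considers long-run average constraints or a memory limit.

For unconstrained bandits with independent observations, Liau et al. [2018] show that a constant number of memory words costs at most a logarithmic factor in regret. Agarwal et al. [2022] and Huang et al. [2026] prove memory lower bounds when the number of passes or batches is also limited.

Our results differ from this work in three ways.

1. To our knowledge, they are the first gap-dependent regret bounds under unknown constraints and small memory. They also allow hidden Markov dynamics, with linear dependence on $\tau$.
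2. We show that a single constraint changes the price of small memory from at most logarithmic to polynomial, and we determine the exponent.
3. Our memory lower bound allows arbitrary access to the configurations, with no limit on passes or adaptivity.

Several ingredients are borrowed. Testing the arms one at a time against an estimate of the optimal value is due to Liau et al. [2018]. Squaring the horizon is as in Auer and Ortner [2010], and separating search from verification is as in Karnin [2016]. Glynn and Ormoneit [2002] derive concentration bounds from the Poisson equation. The union bound over memory states in Theorem 10 follows Borodin and Cook [1982], and Theorem 11 is the argument of Lai and Robbins [1985]. The new elements are the budgeted windows of Section 5.3 and the layered systems of Theorem 10.

## 3 The Setting

We use the setting of Banerjee et al. [2011] and Prasad et al. [2013]. Requests from several clients are queued by complexity and assigned to workers under a fixed dispatching policy. Time is divided into review periods.

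At the end of a period, the provider observes a cost, the SLA shortfall for each client and priority, and an indicator of excessive queue growth. Other parts of the state, such as residual service times, are hidden. The staffing may change between periods, but the system is never restarted.

## 4 Problem Formulation

### 4.1 Constrained Parametrized Markov Process

Let $\mathcal D=\{0,\dots,W_{\max}\}^N$ and $K=|\mathcal D|$. In period $t$, the algorithm chooses $\theta_t\in\mathcal D$ and the state moves to $X_t\sim P_{\theta_t}(X_{t-1},\cdot)$. The algorithm then observes the cost $f_0(X_t)\in[0,1]$ and the constraint samples $f_1(X_t),\dots,f_m(X_t)$. Each $f_j$ takes values in an interval of length one that contains zero. The single-stage functions (2)–(4) of Prasad et al. [2013] have this form.

**Assumption (B1)**

There is $\tau\ge1$ such that, for every $\theta$ and $j$, some number $F_j(\theta)$ and some measurable function $u$ with $|u|\le\tau$ satisfy
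$$u-P_\theta u=f_j-F_j(\theta).$$

By telescoping, $F_j(\theta)$ is the long-run average of $f_j$ from every initial state. If $P_\theta$ has total variation mixing time $t_{\rm mix}$, then $u=\sum_{t\ge0}(P_\theta^tf_j-F_j(\theta))$ satisfies $|u|\le2t_{\rm mix}$.

On a finite state space, (B1) follows from the ergodicity assumption (A1) of Prasad et al. On an infinite state space it is an additional requirement. Proposition 12 shows that ergodicity alone does not permit global convergence there. We do not use their smoothness assumption (A2).

### 4.2 The Constrained Optimization Problem

Write $J=F_0$ and $V=\max\{0,F_1,\dots,F_m\}$. The problem is
$$J^*=\min\{J(\theta):\theta\in\mathcal D,\ V(\theta)=0\}.\tag{2}$$

**Assumption (B2)**

Some $\theta\in\mathcal D$ has $V(\theta)=0$.

Strict feasibility cannot be assumed, because the queue growth indicator is nonnegative. Define
$$\Delta(\theta)=\max\{J(\theta)-J^*,V(\theta)\}\in[0,1],\qquad R_n=\sum_{t=1}^n\Delta(\theta_t).$$
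A configuration solves (2) exactly when its gap is zero. To exclude a trivial case, we suppose that some gap is positive, and write $\Delta_{\min}$ for the least positive gap. Put
$$Q=\sum_{\theta:\Delta(\theta)>0}\frac1{\Delta(\theta)},\qquad \rho=\min\{r\ge1:\ J(\theta)+rV(\theta)\ge J^*\ \text{for all }\theta\}.$$
If $J(\theta)<J^*$, then $V(\theta)=\Delta(\theta)>0$. Hence $1\le\rho\le1/\Delta_{\min}\le Q$.

## 5 Our Algorithm

Section 5.1 explains why we do not descend the Lagrangian. Sections 5.2 and 5.3 give the building blocks, and Section 5.4 assembles them.

### 5.1 The Lagrangian

Let $L(\theta,\lambda)=J(\theta)+\sum_{j\ge1}\lambda_jF_j(\theta)$. Theorem 6 of Prasad et al. [2013] places the limit in a set $(P^\lambda)^\epsilon$, obtained by projecting onto $\mathcal D$ a neighbourhood of the stationary points of an extension of $L$. Their projection is constant near each lattice point, and therefore so is the extension. Every lattice point is thus stationary, and $(P^\lambda)^\epsilon=\mathcal D$.

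Exact local minimization of $L$ would not solve (2) either. Take $\mathcal D=\{0,1,2\}$, $J=(0,0.6,1)$ and $F_1=(0.5,0,-0.5)$. The solution is $\theta=1$, but $L(0,\lambda)+L(2,\lambda)<2L(1,\lambda)$ for every $\lambda$.

If a saddle point $(\theta^*,\lambda^*)$ does exist, then $J^*\le L(\theta,\lambda^*)\le J(\theta)+\|\lambda^*\|_1V(\theta)$. In that case $\rho\le\max\{1,\|\lambda^*\|_1\}$. Thus $\rho$ plays the part of the multiplier, and it stays finite when there is a duality gap.

### 5.2 Measurements and Tests

BTS runs in epochs of lengths $T_1=4(m+1)$ and $T_{e+1}=T_e^2$. Set $\tau_e=\tau$ if $\tau$ is known, and $\tau_e=e$ otherwise. Let
$$B_e=\lceil160\,\tau_e\log T_e\rceil.$$
We drop the index $e$ when one epoch is under discussion. Any procedure still running at the end of an epoch is interrupted.

A *measurement of $\theta$ at scale $d\in\{1,\frac12,\frac14,\dots\}$* uses $\theta$ for $B/d^2$ consecutive periods. Each observation is rounded to the nearest multiple of $d$, and the averages $\hat F_j$ are formed. The measurement returns $\hat J=\hat F_0$ and $\hat V=\max\{0,\hat F_1,\dots,\hat F_m\}$.

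**Test$(\theta,v,\varepsilon)$.** For $d=1,\frac12,\dots,\varepsilon$, measure $\theta$ at scale $d$. If $\hat V>d$ or $\hat J>v+d$, *dismiss* $\theta$ and stop. Otherwise $\theta$ *passes* scale $d$. It *survives* if it passes scale $\varepsilon$.

### 5.3 The Budgeted Search

The search maintains a lower bound $a$ on $J^*$. It tries to raise this bound to $a+h$ by dismissing every configuration at the threshold $a+h$. We call $[a,a+h)$ a *window* of width $h$.

If the window overshoots $J^*$, long feasibility checks may be spent on configurations that are too costly. We limit such checks by a budget, which involves a running guess $q$ of $Q$.

**Sweep$(a,h,\varepsilon,q)$.** Set $w=0$. Run Test$(\theta,a+h,\varepsilon)$ for each $\theta$ in lexicographic order, with the following rules.

- A prospective measurement at scale $d<1$ is *flagged* if the preceding estimate, at scale $2d$, has $\hat J>a+6d$. In that case, first add $1/d$ to $w$. If now $w>q\sqrt{\varepsilon/h}$, the sweep is *aborted* and the measurement is not made.
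- The sweep stops at the first survivor.
- If every configuration is dismissed, the window is *cleared*.

**Search.** Set $a=0$ and $q=1$. Run one *phase* for each $\varepsilon=\frac12,\frac14,\dots$. In a phase, set $z=0$ and call Explore$(4^{\lceil\log_2k\rceil}\varepsilon)$ for $k=1,2,\dots$, until the phase is ended.

**Explore$(h)$.** Run Sweep$(a,h,\varepsilon,q)$.

1. If the window is cleared, set $a\leftarrow a+h$.
2. If the sweep is aborted, set $z\leftarrow z+1$. If now $z>4k$, set $q\leftarrow2q$ and $z\leftarrow0$. In either case, call Explore$(h/2)$ twice in succession.
3. If $\theta$ survives, write the *record* $(\hat\theta,\eta)=(\theta,\min\{1,4h\})$ and end the phase, abandoning all pending calls.

The following informal calculation motivates the design. In one phase, $a$ travels a distance $O(\rho\varepsilon)$. The $k$th window has width about $k^2\varepsilon$, so about $k=\rho^{1/3}$ windows suffice. In units of $B$, each sweep costs about $Q$, and an overshooting sweep costs about $(h/\varepsilon)\,q\sqrt{\varepsilon/h}\approx kQ$. The two contributions therefore balance.

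### 5.4 The Complete Algorithm

A record $(\hat\theta,\eta)$ asserts that $J(\hat\theta)\le J^*+\eta$. Each epoch first tries to confirm the record left by the preceding epoch.

**Hold$(\hat\theta,\eta)$.**

1. Measure $\hat\theta$ at scales $d=1,\frac12,\dots,\eta$. *Fail* as soon as $\hat V>d$.
2. Let $v=\hat J+\eta$, using the last estimate. Run Test$(\theta,v,\eta)$ for every $\theta\ne\hat\theta$. Fail if one survives. Otherwise write the record $(\hat\theta,\eta)$.
3. Measure $\hat\theta$ at scales $d=\eta/2,\eta/4,\dots$. Fail as soon as $\hat V>d$. After each scale $d$ that is passed, write the record $(\hat\theta,d)$.

**Algorithm 1 (BTS).** For $e=1,2,\dots$, do the following for $T_e$ periods.

1. If epoch $e-1$ wrote a record, run Hold on the last one it wrote.
2. If there is no such record, or if Hold fails, run Search afresh for the rest of the epoch.
3. At the end of the epoch, output the configuration $\hat\theta_e$ in its last record, or any configuration if it wrote none.

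**Remark 1** *BTS stores a constant number of configurations and $O(m+1)$ numbers of $O(\log(\tau_eT_e))$ bits each. The recursion in Explore has depth $O(\log T_e)$ and needs one bit per level. The memory used in epoch $e$ is therefore $O(\log K+(m+1)\log(\tau_eT_e))$ bits.*

## 6 Conclusions

Under (B1) and (B2), the stationarity guarantee of Prasad et al. [2013] can be replaced by almost sure identification of a global constrained optimum, using one simulation and $O(N+m)$ stored numbers. The price of small memory is the cube root of the exact penalty parameter, up to logarithmic factors.

A squared logarithm separates the upper and lower bounds on this price. Also, the systems in our lower bounds are abstract Markov processes. The structure of particular queueing models may allow smaller regret.

## A Appendix: Convergence Analysis

Section A.1 shows that all measurements of an epoch are accurate with high probability. Section A.2 analyses Search on that event, and Section A.3 treats the complete algorithm. Section A.4 contains the lower bounds. Throughout, $C$ denotes an absolute constant, and $\kappa=30\rho^{1/3}$.

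### A.1 Accuracy of the measurements

**Lemma 1** *Under (B1), suppose that $\theta$ is used for $n$ periods from any initial state. For every $j$ and $0<y\le1$,*
$$P\left(\left|\frac1n\sum_{t=1}^nf_j(X_t)-F_j(\theta)\right|\ge y\right)\le4e^{-ny^2/(8\tau)}.$$

**Proof:** Put $g=f_j-F_j(\theta)$, so that $|g|\le1$. Let $b=y/(4\tau)$ and $\psi=1+bu\in[\frac34,\frac54]$. By (B1), $P_\theta\psi=\psi-bg\le\psi e^{-bg/\psi}$. Hence
$$e^{bg}P_\theta\psi\le\psi\,e^{b^2gu/\psi}\le\psi\,e^{2b^2\tau}.$$
It follows that $\exp\big(b\sum_{t\le n}g(X_t)-2b^2\tau n\big)\psi(X_{n+1})$, $n\ge0$, is a supermartingale for the chain $P_\theta$. Therefore $E\exp(b\sum_{t\le n}g(X_t))\le\frac53e^{2b^2\tau n}$. Markov's inequality bounds the upper tail by $\frac53e^{-ny^2/(8\tau)}$. The same argument applies to $-g$. ■

Call an epoch *accurate* if each of its completed measurements, at scale $d$, has $|\hat J-J|\le d$ and $|\hat V-V|\le d$. Rounding contributes an error of at most $d/2$.

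Suppose that $\tau_e\ge\tau$, and apply Lemma 1 with $y=d/2$, conditionally on the past. One measurement is inaccurate with probability at most $4(m+1)T_e^{-5}\le T_e^{-4}$. An epoch has at most $T_e$ measurements, so
$$P(\text{epoch }e\text{ is not accurate})\le T_e^{-3}.\tag{3}$$

In an accurate epoch, a test at threshold $v$ has two properties.

- **(P1)** If $\theta$ is dismissed, then $V(\theta)>0$ or $J(\theta)>v$.
- **(P2)** If $\theta$ passes scale $d$, then $V(\theta)\le2d$ and $J(\theta)\le v+2d$.

Call a measurement of $\theta$ at scale $d$ *cheap* if $\Delta(\theta)\le8d$. Measurements at scale 1 are always cheap. If $\Delta(\theta)>0$, cheap measurements of $\theta$ at distinct scales have total regret at most
$$\Delta(\theta)\,B\cdot\frac43\cdot\frac{64}{\Delta(\theta)^2}\le\frac{86B}{\Delta(\theta)}.\tag{4}$$
An interrupted measurement is always charged in full.

### A.2 Analysis of the budgeted search

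In this subsection, Search runs within an accurate epoch of length $T\ge4$.

We use two facts about the windows of one phase. First, a call Explore$(h)$ that returns normally raises $a$ by exactly $h$, and calls of equal width are not nested. Windows of equal width are therefore disjoint, which gives:

- **(P3)** For each width $h$, any real number lies in at most two of the doubled windows $[a,a+2h)$ of that width.

Second, the $k$th top-level window has width in $[k^2\varepsilon,4k^2\varepsilon)$. The ratios $h/\varepsilon$ are powers of two. So the distinct widths used within the first $k$ top-level calls satisfy
$$\sum_h\sqrt{h/\varepsilon}\le\frac{2k}{1-2^{-1/2}}\le7k.\tag{5}$$

**Lemma 2** *At all times $a\le J^*$ and $k\le\kappa$. Every record written by Search satisfies $\Delta(\hat\theta)\le\eta$.*

**Proof:** Initially $a=0\le J^*$. When a window is cleared, an optimal configuration has been dismissed, so $J^*>a+h$ by (P1). This proves the first claim.

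A survivor $\theta$ has $V(\theta)\le2\varepsilon$ and $J(\theta)\le a+h+2\varepsilon$. Since $h\ge\varepsilon$, we get $\Delta(\theta)\le\min\{1,3h\}\le\eta$.

We show by induction that each phase starts with
$$J^*-a\le8(\kappa^2+\rho)\varepsilon.\tag{6}$$
This is clear for the first phase. Assume (6) for the current phase. Before the $k$th top-level call, $a$ has risen by at least $\sum_{i<k}i^2\varepsilon\ge(k-1)^3\varepsilon/3$. Since $a\le J^*$,
$$(k-1)^3\le24(\kappa^2+\rho)\le24\cdot901\,\rho<28^3\rho,$$
and so $k\le\kappa$. If the phase ends with the survivor $\theta$, the definition of $\rho$ gives
$$J^*\le J(\theta)+\rho V(\theta)\le a+h+2\varepsilon+2\rho\varepsilon\le a+4(\kappa^2+\rho)\varepsilon.$$
This is (6) for the next phase, which uses $\varepsilon/2$. ■

Call a sweep *critical* if $J^*<a+2h$. By Lemma 2 and (P3), a phase has at most two critical sweeps of each width.

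**Lemma 3** *Unflagged measurements are cheap. If a measurement of $\theta$ at scale $d$ is flagged, whether or not it is then made, then*
$$h>4d,\qquad a<J(\theta)<a+2h,\qquad \Delta(\theta)\le2h.$$
*If moreover the sweep is not critical, then $0<\Delta(\theta)\le4d$.*

**Proof:** Let $d<1$. The configuration has passed scale $2d$, so $V(\theta)\le4d$. Its estimate at that scale satisfies $\hat J\le a+h+2d$ and $|\hat J-J(\theta)|\le2d$.

If the measurement is not flagged, then $J(\theta)\le a+8d\le J^*+8d$, and it is cheap.

If it is flagged, then $a+6d<\hat J\le a+h+2d$. This gives $h>4d$ and $a<J(\theta)\le a+h+4d<a+2h$. As $a\le J^*$ and $V(\theta)<h$, we have $\Delta(\theta)\le2h$. In a non-critical sweep $J(\theta)<J^*$, so $\Delta(\theta)=V(\theta)\in(0,4d]$. ■

**Lemma 4** *At all times $q\le224Q$. Search begins at most $\log_2T$ phases and at most $41\kappa\log_2T$ sweeps.*

**Proof:** Suppose that a value $q\ge112Q$ is doubled during the $k$th top-level call of a phase. Then more than $4k$ sweeps of this phase were aborted with this value of $q$. We count them.

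By Lemma 3, an aborted sweep has $h/\varepsilon=2^i$ with $3\le i\le2\lceil\log_2k\rceil$. There are at most $2\log_2k$ such widths. Hence at most $4\log_2k\le3k$ of the aborted sweeps are critical.

In a non-critical sweep, the flagged scales of $\theta$ are at least $\Delta(\theta)/4>0$, so $\theta$ adds at most $8/\Delta(\theta)$ to $w$. It adds nothing unless $J(\theta)\in[a,a+2h)$. By (P3), the final values of $w$ over all non-critical sweeps of width $h$ sum to at most $16Q$. An abort requires $w>q\sqrt{\varepsilon/h}$. The number of non-critical aborts of width $h$ is thus at most
$$\frac{16Q}{q}\sqrt{h/\varepsilon}\le\frac17\sqrt{h/\varepsilon}.$$
By (5), these numbers sum to at most $k$. There are therefore at most $4k$ aborts in all, a contradiction. Since $q$ starts at $1\le Q$, the first claim follows.

A completed phase contains a measurement of length at least $\varepsilon^{-2}$. So at most $1+\frac12\log_2T\le\log_2T$ phases are begun.

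Each charge $1/d$ to $w$ follows its own completed measurement, of length $B/(4d^2)\ge1/d$. Hence $w\le T$. At an abort we also have $k\le T$, and so $q<w\sqrt{h/\varepsilon}\le2T^2$. Thus $q$ is doubled at most $2\log_2T+2\le3\log_2T$ times.

The counter $z$ is therefore set to zero at most $4\log_2T$ times, and it never exceeds $4\kappa+1\le5\kappa$. There are at most $20\kappa\log_2T$ aborts, and each gives rise to at most two recursive calls. Adding at most $\kappa\log_2T$ top-level calls proves the last claim. ■

**Lemma 5** *The regret of Search is at most $10^4\kappa BQ\log_2T$.*

**Proof:** By (4), the cheap measurements of one sweep have regret at most $86BQ$.

By Lemma 3, every other measurement is flagged and belongs to a critical sweep. The flagged measurements actually made in a sweep satisfy $\sum1/d\le q\sqrt{\varepsilon/h}$ and $d\ge\varepsilon$. Their regret is at most
$$2hB\sum\frac1{d^2}\le\frac{2hB}{\varepsilon}\,q\sqrt{\varepsilon/h}=2Bq\sqrt{h/\varepsilon}.$$
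A phase has at most two critical sweeps of each width. By (5) and Lemma 4, they contribute at most $28\kappa B\cdot224Q$. The total regret is at most $(86\cdot41+28\cdot224)\kappa BQ\log_2T$, and the constant is below $10^4$. ■

### A.3 Convergence of the complete algorithm

Call a record *valid* if $J(\hat\theta)\le J^*+\eta$. Call it *sharp* if $\hat\theta$ is optimal and $\eta<\Delta_{\min}/4$.

**Lemma 6** *The following hold in an accurate epoch.*

1. *If Hold completes step 2 without failing, then $J(\hat\theta)\le J^*$. Consequently, every record written in the epoch is valid.*
2. *If Hold starts from a valid record, its regret is at most $86BQ$.*
3. *If Hold starts from a sharp record and the optimum is unique, it does not fail.*

**Proof:** The threshold of step 2 satisfies $J(\hat\theta)\le v\le J(\hat\theta)+2\eta$.

(1) Either $\hat\theta$ is optimal, or an optimal configuration was dismissed. In the latter case $J^*>v$ by (P1). Records written by Search are valid by Lemma 2.

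(2) Consider a measurement at scale $d<1$. Its configuration has passed scale $2d$, so $V\le4d$. In step 1, $J(\hat\theta)-J^*\le\eta\le d$. In step 2, $J(\theta)\le v+4d\le J^*+7d$. In step 3, $J(\hat\theta)\le J^*$ by part 1. All measurements are thus cheap. No configuration is measured twice at one scale, so (4) applies.

(3) Steps 1 and 3 cannot fail, because $V(\hat\theta)=0$. A survivor in step 2 would have gap at most $4\eta<\Delta_{\min}$ by (P2). It would then be a second optimum. ■

Call epoch $e$ *late* if $e\ge2$ and
$$T_e\ge10^7\kappa^5K^2B_e\,\Delta_{\min}^{-2}\log_2T_e.\tag{7}$$

**Lemma 7** *An accurate late epoch ends with a sharp record, whatever happened in earlier epochs.*

**Proof:** Suppose first that Search runs for at least $T/2$ periods. Let $\varepsilon$ belong to the last phase begun. Each sweep lasts at most $\frac43KB/\varepsilon^2$ periods. Lemma 4 and (7) give
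$$\varepsilon^2\le\frac{110\,\kappa KB\log_2T}{T},\qquad\text{so}\qquad\varepsilon\le\frac{\Delta_{\min}}{300\kappa^2}.$$
In particular, an earlier phase was completed. The last record comes from a window of width at most $4\kappa^2\cdot2\varepsilon$. By Lemma 2, $\Delta(\hat\theta)\le\eta\le32\kappa^2\varepsilon<\Delta_{\min}/4$, so this record is sharp.

Otherwise Hold$(\hat\theta,\eta)$ runs for more than $T/2$ periods. Epoch $e-1$ completed a measurement at a scale no larger than $\eta$, so $B_{e-1}/\eta^2\le T_{e-1}$. Also $B_e\le4B_{e-1}$. By (7), steps 1 and 2 together last at most
$$\tfrac43KB_e/\eta^2\le6K\sqrt{T}\le T/4$$
periods.

Let $d_0$ be the power of two in $[\Delta_{\min}/8,\Delta_{\min}/4)$. The measurements of $\hat\theta$ at scales down to $d_0$ last at most $86B/\Delta_{\min}^2\le T/4$ periods. Hence step 2 succeeds and $\hat\theta$ passes scale $d_0$.

By Lemma 6(1), $\Delta(\hat\theta)=V(\hat\theta)\le2d_0<\Delta_{\min}$. So $\hat\theta$ is optimal, and Hold does not fail afterwards. The second entry of its last record is at most $d_0$. ■

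**Theorem 8** *Assume (B1) and (B2), and run BTS with either $\tau_e=\tau$ or $\tau_e=e$. With probability one, $\hat\theta_e$ solves (2) for all sufficiently large $e$, and only $O(\log^3n)$ of the first $n$ periods use a non-optimal configuration.*

**Proof:** All but finitely many epochs are late and have $\tau_e\ge\tau$. By (3) and the Borel–Cantelli lemma, almost surely all but finitely many are accurate. Lemma 7 gives the first claim.

By Lemmas 5 and 6, all but finitely many epochs then have regret at most $C\tau_e\rho^{1/3}Q\log^2T_e$. An epoch $e\ge2$ begun by time $n$ has $T_e\le n^2$ and $e=O(\log\log n)$. Sum over these epochs and divide by $\Delta_{\min}$. ■

**Theorem 9** *Assume (B1) and (B2), and run BTS with $\tau_e=\tau$. For all $n\ge1$,*
$$E R_n\le C\tau\rho^{1/3}Q\log^2\big(4(m+1)n\big).$$
*If (2) has a unique solution, then also*
$$E R_n\le C\tau Q\left[\log n+\rho^{1/3}\log^2\big(4(m+1)\tau Q\big)\right].$$

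**Proof:** Call epoch $e$ *good* if it is accurate and so is its predecessor, if any. By (3), the epochs that are not good have total expected regret at most
$$\sum_e(T_e+T_{e+1})\,T_e^{-3}\le1\le Q.$$

In a good epoch, Hold has regret at most $C\tau Q\log T_e$ by Lemma 6. Search, if it is called, has regret at most $C\tau\rho^{1/3}Q\log^2T_e$ by Lemma 5. The numbers $\log T_e$ double from one epoch to the next. Every epoch begun by time $n$ has $T_e\le\max\{4(m+1),n^2\}$. Summation gives the first bound.

Now let the optimum be unique, so that $K\le Q+1$. Recall that $\rho\le1/\Delta_{\min}\le Q$. An epoch $e\ge2$ is therefore late whenever $T_e\ge C\tau Q^6\log^2T_e$. Let $e_0$ be the least index from which all epochs are late. Epoch $e_0-1$ is not late and $T_{e_0}=T_{e_0-1}^2$, so
$$\log T_{e_0}\le C\log\big(4(m+1)\tau Q\big).$$
By Lemmas 7 and 6(3), Search is not called in any good epoch $e>e_0$. Sum the bound for Search over $e\le e_0$, and the bound for Hold over all epochs begun by time $n$. ■

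### A.4 Lower bounds

Theorems 10 and 11 use the following systems. Each configuration $\theta$ has a finitely supported law $\mu_\theta$ on observation vectors, and the state is the current observation. In each period, independently with probability $1/\tau$, the state is *refreshed* by a draw from $\mu_{\theta_t}$. Otherwise it stays unchanged. Such a system is uniformly ergodic, and $F_j(\theta)$ is the mean of $f_j$ under $\mu_\theta$. Assumption (B1) holds with $u=\tau(f_j-F_j(\theta))$.

An *$s$-bit algorithm* carries a string in $\{0,1\}^s$ from one period to the next. Its choice of $\theta_t$ is an arbitrary function of that string, of $t$, and of a random seed independent of the system. The next string may depend in addition on the new observation. The clock and the seed are not counted as memory.

**Theorem 10** *Let $x\ge6$ be an integer, let $\tau\ge1$, and suppose that $K\ge2$ satisfies $K\ge16x^4(s+\log_2K)$. Consider any algorithm that is an $s$-bit algorithm during the first $n_1=\lceil4\tau x^4K\rceil$ periods. There is a finite-state system with one constraint and a unique optimum, satisfying (B1) with constant $\tau$, for which $\rho\le x^3$, $Q\le3K$ and*
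$$E R_n\ge10^{-6}\,\tau\,x\,Q\qquad\text{for all }n\ge n_1.$$

**Proof:** *Step 1: the systems.* Put
$$\gamma=x^{-3},\qquad\nu=4\lfloor K/(4x^4)\rfloor,\qquad M=\lfloor x^6/200\rfloor,\qquad n_0=2x^4K.$$
Then $K/(2x^4)\le\nu\le K/x^4$ and $M\ge x^6/400$.

Choose uniformly at random $x$ disjoint sets of $\nu$ configurations, called *levels* $1,\dots,x$. The remaining configurations are *decoys*.

- A decoy yields cost $1$ and constraint sample $-\frac12$.
- A configuration of level $i$ yields cost $i/(2x)$ and a constraint sample in $\{-\frac12,\frac12\}$ with mean $\gamma$.

This is the *reference system*. The *planted system* is obtained by choosing $\theta^*$ uniformly among the $x\nu$ non-decoys and changing the mean of its constraint sample to zero. The initial state is the observation of a decoy.

In the planted system, $\theta^*$ is the unique optimum. Decoys have gap at least $\frac12$. Configurations in levels above that of $\theta^*$ have gap at least $1/(2x)$. All other gaps, except that of $\theta^*$, equal $\gamma$. Hence $\rho\le x^3$ and $Q\le2K+x\nu/\gamma\le3K$.

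In Steps 2–4 we take $\tau=1$, fix the seed, and allow $s'\le s+\log_2K$ bits of memory.

*Step 2: the levels cannot be remembered.* Run the algorithm on the reference system for $n_0$ periods. Let $\mathcal E$ be the following event: every time interval that uses at least $\nu/4$ distinct configurations of one level uses more than $K/100$ distinct configurations in all.

Generate the observation of period $t$ from the level of $\theta_t$ and an independent uniform variable $U_t$, and condition on all the $U_t$. Fix a starting time and a memory string. The run from this pair is a deterministic procedure that adaptively inspects the levels of configurations.

The labels of the first $\lfloor K/100\rfloor$ distinct configurations it uses form a uniform sample without replacement. (If it uses fewer, complete the list arbitrarily.) The probability that at least $\nu/4$ of them lie in a given level is at most
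$$\binom{\lfloor K/100\rfloor}{\nu/4}\left(\frac\nu K\right)^{\nu/4}\le\left(\frac{4\mathrm e}{100}\right)^{\nu/4}\le2^{-3\nu/4}.$$

From any time on, the actual run coincides with one of these runs. We take a union bound over levels, starting times and strings. Since $xn_0\le K^3$ and $\nu\ge8(s+\log_2K)$,
$$P(\mathcal E^c)\le xn_0\,2^{s'}2^{-3\nu/4}\le K^{-2}\le\tfrac15.$$

*Step 3: many positions of $\theta^*$ are expensive.* Fix the levels and a reference run in $\mathcal E$. A configuration is *examined* once it has been used $M$ times. For a non-decoy $\theta$, let $\zeta(\theta)$ be the smaller of $n_0$ and the time at which $\theta$ becomes examined. Let $Y(\theta)$ be the regret of the run up to $\zeta(\theta)$, computed with the gaps of the system in which $\theta$ is planted.

Let $t_i$ be the first time at which $\nu/2$ configurations of level $i$ are examined, with $t_i=\infty$ if this does not happen by time $n_0$. At least half of the configurations $\theta$ of level $i$ have $\zeta(\theta)\ge\min\{t_i,n_0\}$. Call level $i$ *expensive* if one of the following cases occurs. Each case bounds $Y(\theta)$ for these $\theta$.

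- (a) $t_i=\infty$. Then $Y(\theta)\ge\gamma(n_0-M)\ge xK$.
- (b) $t_i<\infty$, and at least $\nu/4$ configurations of higher levels are examined by time $t_i$. Then $Y(\theta)\ge\frac\nu4\cdot\frac M{2x}\ge xK/6400$.
- (c) $t_i<\infty$, and decoys are used in at least $xK/1000$ periods up to time $t_i$. Then $Y(\theta)\ge xK/2000$.

We claim that at least half of the levels are expensive. Let $i_1<\dots<i_r$ be the other levels, and suppose that $r\ge1$. Since (a) and (b) fail for $i_l$, fewer than $\nu/4$ configurations of level $i_{l+1}$ are examined by time $t_{i_l}$. Therefore $t_{i_l}<t_{i_{l+1}}$, and the interval $(t_{i_l},t_{i_{l+1}}]$ uses more than $\nu/4$ distinct configurations of level $i_{l+1}$.

On $\mathcal E$, this interval uses more than $K/100$ distinct configurations. At most $x\nu\le K/200$ of them are not decoys. The $r-1$ intervals are disjoint and (c) fails for $i_r$, so
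$$(r-1)\frac K{200}<\frac{xK}{1000}.$$
This gives $r<1+x/5\le x/2$, as claimed.

Given the levels, the reference run is independent of $\theta^*$. Hence
$$P_{\rm ref}\big(Y(\theta^*)\ge xK/6400\big)\ge\tfrac45\cdot\tfrac14=\tfrac15.$$

*Step 4: change of measure.* Fix the levels and $\theta^*$. The history up to the stopping time $\zeta(\theta^*)$ determines $Y(\theta^*)$. It contains at most $M$ observations of $\theta^*$, and only these differ in law between the two systems. By the chain rule, the relative entropy of its planted law with respect to its reference law is at most
$$-\tfrac M2\log(1-4\gamma^2)\le4M\gamma^2\le\tfrac1{50}.$$
By Pinsker's inequality, the total variation distance is at most $\frac1{10}$. So in the random planted system, $R_{n_0}\ge xK/6400$ with probability at least $\frac1{10}$. For every fixed seed,
$$E R_{n_0}\ge xK/64000.\tag{8}$$

*Step 5: general $\tau$.* Let $\xi_t$ be the indicator of a refresh in period $t$. It is independent of $\theta_t$ and of the choice of system, so
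$$E R_{n_1}=\tau\,E\sum_{t\le n_1}\xi_t\Delta(\theta_t).$$
The expected number of refreshes is at least $2n_0$. By Chebyshev's inequality, there are at least $n_0$ of them with probability at least $\frac12$.

Condition on such a sequence $(\xi_t)$ and on the seed. Between refreshes the last observation is repeated, and it takes one of $2x+1$ values. The choices made in the first $n_0$ refresh periods thus form an algorithm for the case $\tau=1$, with $s+\lceil\log_2(2x+1)\rceil\le s+\log_2K$ bits.

By (8), $E R_{n_1}\ge\tau xK/128000$ on average over the planted systems, and hence for one of them. Since $Q\le3K$ and $R_n$ is nondecreasing in $n$, the theorem follows. ■

**Remark 2** *Fix $\alpha\in(0,1)$ and $\tau=1$, and let $K$ be the least power of two above $x^{5/\alpha}$. For large $x$, Theorem 10 applies to all algorithms with $K^{1-\alpha}$ bits, including BTS, and $\log(Kn_1)=O(\log x)$. No such algorithm can therefore guarantee regret $\rho^\beta Q\,\mathrm{polylog}(Kn)$ with $\beta<1/3$.*

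**Remark 3** *The factor $\rho^{1/3}$ is caused by the memory limit. With a table of all $K$ configurations, begin each epoch by measuring each one at scale 1. Then repeatedly select, among those that have never had $\hat V>d$, the one whose latest value of $\hat J-d$ is least, and measure it at the next scale. In an accurate epoch this least value is at most $J^*$, so every measurement is cheap. By (3) and (4), the expected regret is at most $C\tau Q\log(4(m+1)n)$.*

**Theorem 11** *Let $\tau\ge1$. Prescribe values $J(\theta)\in[\frac38,\frac12]$ and $F_j(\theta)\in[-\frac18,\frac18]$, $j\ge1$, that satisfy (B2). There is a finite-state system with these averages, satisfying (B1) with constant $\tau$, on which*
$$\liminf_{n\to\infty}\frac{E R_n}{\log n}\ge\frac{\tau Q}{42}.$$
*This holds for every algorithm that has $E R_n=o(n^\beta)$, for all $\beta>0$, on each finite-state system satisfying (B2) and (B1) with constant $\tau$.*

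**Proof:** Let $\mu_\theta$ give probability $\frac12$ to each of the vectors
$$\big(2J(\theta),\,(2F_j(\theta)+\tfrac38)_{j\ge1}\big)\qquad\text{and}\qquad\big(0,\,(-\tfrac38)_{j\ge1}\big).$$
Fix $\theta$ with $\Delta=\Delta(\theta)>0$, and note that $\Delta\le\frac18$. Form a second system by lowering the first probability in $\mu_\theta$ to $\frac12-3\Delta$. Every average of $\theta$ falls by at least $\frac32\Delta$, so $\theta$ becomes the unique optimum.

By convexity of relative entropy, a period that uses $\theta$ contributes at most $-\frac1{2\tau}\log(1-36\Delta^2)\le42\Delta^2/\tau$ to the relative entropy between the two systems. Other periods contribute nothing.

Let $Z$ count the uses of $\theta$ in $n$ periods. The Bretagnolle–Huber inequality [Lattimore and Szepesvári, 2020, Theorem 14.2] states that $P(A)+P'(A^c)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$ for every event $A$. It gives
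$$P(Z>n/2)+P'(Z\le n/2)\ge\tfrac12\exp\big(-42\Delta^2EZ/\tau\big).$$
By Markov's inequality, the left side is $o(n^{\beta-1})$ for every $\beta>0$. Hence $\liminf EZ/\log n\ge\tau/(42\Delta^2)$. Multiply by $\Delta$ and sum over $\theta$. ■

The last result shows that (B1) cannot be replaced by ergodicity alone.

**Proposition 12** *Consider an algorithm that observes only costs and runs fewer than $K$ trajectories, none of which is restarted. There is an unconstrained system with a countable state space, in which each $P_\theta$ leads from every state to a single absorbing state, such that with positive probability the output is not eventually optimal.*

**Proof:** Fix $\theta^1\in\mathcal D$. In system I, the state is the last configuration used, and the cost is $\frac13$ for $\theta^1$ and $\frac23$ otherwise. We may assume that the output on system I is almost surely eventually $\theta^1$, since otherwise we are done.

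There are fewer than $K$ trajectories. So for some $\theta'$, with probability $p>0$, no trajectory stays at $\theta'$ forever. Divide each trajectory into maximal stretches with a constant configuration. Choose integers $l_k\ge2$ so large that, with probability at least $1-p2^{-k-1}$, no trajectory has a finite $k$th stretch of length at least $l_k$.

In system II, the state records the configuration, the index $k$ of the current stretch and its length so far. When this length reaches $l_k$, the system permanently enters a second mode, in which the state is just the current configuration. Costs are as in system I, with one exception: in the second mode, $\theta'$ costs $1$ if $\theta'=\theta^1$ and $0$ otherwise.

Each $P_\theta$ is absorbed in the second mode, and $\theta^1$ is not optimal. Run both systems with the same seed. With probability at least $p/2$, a trajectory enters the second mode only during an infinite stretch at a configuration other than $\theta'$. On this event the observations in the two systems coincide, so the output is eventually $\theta^1$. ■
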